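# A Short Proof of the Entropy Bound for the Expected Missing Mass

Claude

*Autonomous unpublished manuscript*

**Abstract:** Berend, Kontorovich and Zagdanski (2017) proved that a sample of size $t$ from a distribution of entropy at most $h$ has expected missing mass at most $h/H_{2t-1}$, where $H_m$ is the $m$-th harmonic number. We derive this bound in one line from the inequality between the arithmetic and geometric means. The same line gives the bound $h/(\ln t+\ln\ln t)$, which is sharp to second order. We also shorten the proofs of their theorems on the maximizing measures. In doing so, we answer their question of whether a maximizer can have atoms of four different sizes: it cannot.

**Keywords:** missing mass; entropy; harmonic numbers; convexity

## 1. Introduction

Consider a probability measure $\mathbf p=(p_i)_{i\in S}$, where $S$ is either $[n]=\{1,\ldots,n\}$ or $\mathbb N$. After $t\ge1$ independent draws from $\mathbf p$, the points that have not yet been drawn carry a random total probability $U_t$, called the *missing mass*. Its expectation and the entropy of $\mathbf p$ are

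$$\mathbb E_{\mathbf p}U_t=\sum_{i\in S}p_i(1-p_i)^t,\qquad H(\mathbf p)=\sum_{i\in S}p_i\ln\frac1{p_i},$$

where points of mass $0$ contribute nothing. Given $h\ge0$, call $\mathbf p$ *feasible* if $H(\mathbf p)\le h$. We are concerned with the problem

$$\sup\{\mathbb E_{\mathbf p}U_t:\ \mathbf p\text{ is feasible}\}.\tag{1}$$

The missing mass goes back to the work of Good and Turing [1]. Its expectation was bounded in terms of the size of $S$ in [2], and in terms of the number of atoms above a given mass in [3]. Problem (1) was introduced by Berend, Kontorovich and Zagdanski [4]. With $H_m=1+\frac12+\ldots+\frac1m$, their four theorems are as follows:

1. For $S=[n]$, the atoms of a local maximizer have at most four different positive sizes.
2. For $S=\mathbb N$, maximizers exist and are finitely supported.
3. The supremum in (1) is at most $h/H_{2t-1}$.
4. For $S=\mathbb N$, fixed $h$ and $\alpha>1$, some feasible measure has $\mathbb E_{\mathbf p}U_t\ge h/(\alpha\ln t)$ once $t$ is large.

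They left open whether four sizes actually occur.

Our main purpose is to simplify the proof of the central result, the bound in item 3. We treat the other three items as well, and we assume no result of [4]. We know of no other published proofs of these theorems.

Several ingredients are borrowed. As in [4], the bound starts from the power series of the logarithm. The resulting identity $H(\mathbf p)=\sum_{k\ge1}\mathbb E_{\mathbf p}U_k/k$ also underlies Zhang's entropy estimator [5]. The use of Lagrange multipliers followed by Rolle's theorem, the tail estimate (3) below, and the example with one heavy atom and many light ones all come from [4]. Convexity arguments for extremizing one entropy-like sum while another is fixed appear in Harremoës and Topsøe [6], whose setting corresponds to $t=1$, and in Berry and Sanders [7]. What we add is the averaging step in (4) and the convexity argument based on (2).

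## 2. Main Results

The theorems are numbered as in [4], and each implies its counterpart there. The first shows that four sizes never occur. Local maxima are taken among feasible measures, with respect to the $\ell_1$ metric.

**Theorem 1.** *Let $S=[n]$ or $S=\mathbb N$. If $\mathbf p$ is a local maximizer in (1), then there are at most three different positive numbers among the $p_i$.*

We do not know whether three can be lowered to two. Since Theorem 1 allows $S=\mathbb N$, it immediately gives the second half of the next statement.

**Theorem 2.** *Let $S=\mathbb N$.*

*(i) The supremum in (1) is attained.*

*(ii) Every measure attaining it is finitely supported.*

We now come to the main theorem, whose proof does not depend on the previous two.

**Theorem 3.** *For every $t\ge1$ and every feasible $\mathbf p$,*

$$\mathbb E_{\mathbf p}U_t\le\frac{h}{H_{2t-1}}.$$

*More generally, $\mathbb E_{\mathbf p}U_t\le h/H_m$ for every positive integer $m$ with $m/H_m\le t$.*

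For large $t$, one may take $m$ much larger than $2t-1$.

**Corollary 1.** *For every $t\ge3$ and every feasible $\mathbf p$,*

$$\mathbb E_{\mathbf p}U_t\le\frac{h}{\ln t+\ln\ln t}.$$

Both terms in this denominator are correct, as the last theorem shows.

**Theorem 4.** *Let $S=\mathbb N$ and $t\ge\max\{3,e^h\}$. Then some feasible $\mathbf p$ satisfies*

$$\mathbb E_{\mathbf p}U_t\ge\frac{h}{\ln t+\ln\ln t}-\frac{2h+1}{\ln^2t}.$$

*In particular, for fixed $h$ and $\alpha>1$, this measure satisfies $\mathbb E_{\mathbf p}U_t\ge h/(\alpha\ln t)$ for all large $t$.*

## 3. Proofs

**Proof of Theorem 1.** Put $f(x)=x(1-x)^t$, and suppose that $p_1,\ldots,p_4$, say, are positive and distinct. Vary only these four coordinates, keeping their sum and their contribution to the entropy fixed. The gradients of these two constraints are independent, because the numbers $\ln p_i$ are distinct. By the Lagrange multiplier rule, there are real $\lambda,\mu$ with

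$$f'(p_i)=\lambda+\mu\ln p_i,\qquad 1\le i\le4.$$

By Rolle's theorem, the equation $f''(x)=\mu/x$ has at least three solutions in $(0,1)$. In the variable $q=1-x$ we have $f(x)=q^t-q^{t+1}$, and after division by $q^{t-2}$ the equation reads

$$t(t-1)-t(t+1)q=\mu\,\frac{q^{2-t}}{1-q}=\mu\sum_{k=2-t}^{\infty}q^k.\tag{2}$$

Every integer power of $q$ is convex on $(0,1)$, and $q^2$ is strictly convex, so the last sum is strictly convex. A line meets a strictly convex curve at most twice. Thus (2) has at most two solutions if $\mu\ne0$, and it has at most one if $\mu=0$. This is a contradiction. □

**Proof of Theorem 2.**

(i) Choose feasible measures $\mathbf p^{(j)}$ whose expected missing masses tend to the supremum. After sorting the atoms of each and passing to a subsequence, we may assume that each $\mathbf p^{(j)}$ is non-increasing and that $p^{(j)}_i\to p_i$ for every $i$. Then $p_i^{(j)}\le1/i$, so

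$$\sum_{i>N}p^{(j)}_i\le\frac1{\ln N}\sum_{i>N}p_i^{(j)}\ln\frac1{p_i^{(j)}}\le\frac h{\ln N},\qquad N\ge2.\tag{3}$$

Hence the series $\sum_ip_i^{(j)}$ and $\sum_ip_i^{(j)}(1-p_i^{(j)})^t$ converge uniformly in $j$, and we may let $j\to\infty$ term by term. It follows that $\mathbf p$ is a probability measure and that $\mathbb E_{\mathbf p}U_t$ equals the supremum. Fatou's lemma gives $H(\mathbf p)\le h$.

(ii) By Theorem 1, a maximizer has a smallest positive mass $\delta$, so its support has at most $1/\delta$ points. □

The next proof uses the weighted inequality of the arithmetic and geometric means [8, Theorem 9]: if $a_k>0$, $w_k>0$ and $\sum_{k=1}^m w_k=1$, then $\sum_{k=1}^m w_ka_k\ge\prod_{k=1}^m a_k^{w_k}$.

**Proof of Theorem 3.** Let $m/H_m\le t$, $0<p<1$ and $q=1-p$. The weights $1/(kH_m)$, $1\le k\le m$, add up to $1$, so

$$\ln\frac1p\ \ge\ \sum_{k=1}^m\frac{q^k}{k}\ \ge\ H_m\prod_{k=1}^m\bigl(q^k\bigr)^{1/(kH_m)}\ =\ H_m\,q^{m/H_m}\ \ge\ H_m\,q^t.\tag{4}$$

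Multiplying by $p$ and summing over the atoms gives $H(\mathbf p)\ge H_m\,\mathbb E_{\mathbf p}U_t$, since masses $0$ and $1$ contribute to neither side. The choice $m=2t-1$ is allowed, because $m/H_m$ is the harmonic mean of $1,\ldots,m$, and so is at most their arithmetic mean $t$. □

**Remark 1.** *The proof in [4] pairs the terms of the series with indices $t-k$ and $t+k$, establishes an auxiliary inequality for each pair, and reassembles the sum. None of this is needed in (4), where the coefficient $1/k$ cancels the exponent $k$. The pairing must also stop at the index $2t-1$, whereas (4) can use about $t\ln t$ terms.*

**Proof of Corollary 1.** For $m=\lfloor t\ln t\rfloor$ we have

$$H_m\ge\ln(m+1)\ge\ln t+\ln\ln t\ge\ln t\ge m/t,$$

so Theorem 3 applies with this $m$. □

**Proof of Theorem 4.** Put $x=1/(t\ln t)$ and $L=\ln(e/x)=1+\ln t+\ln\ln t$, so that $L>h$. Take $\lfloor h/(xL)\rfloor$ atoms of mass $x$. Their total mass $\varepsilon$ satisfies $h/L-x<\varepsilon\le h/L<1$. Complete $\mathbf p$ with one atom of mass $1-\varepsilon$. This measure is feasible, since

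$$H(\mathbf p)=\varepsilon\ln\frac1x+(1-\varepsilon)\ln\frac1{1-\varepsilon}\le\varepsilon\ln\frac1x+\varepsilon=\varepsilon L\le h.$$

By Bernoulli's inequality,

$$\mathbb E_{\mathbf p}U_t\ge\varepsilon(1-x)^t\ge\varepsilon-\frac{\varepsilon}{\ln t}\ge\frac h{L-1}-\frac h{L(L-1)}-x-\frac h{L\ln t}.$$

As $L-1\ge\ln t$ and $x\le1/\ln^2t$, the three subtracted terms total at most $(2h+1)/\ln^2t$. The last assertion is trivial for $h=0$. For $h>0$, it holds because the lower bound is asymptotic to $h/\ln t$. □

## References

1. Good, I.J. The Population Frequencies of Species and the Estimation of Population Parameters. *Biometrika* **1953**, *40*, 237–264.
2. Berend, D.; Kontorovich, A. The Missing Mass Problem. *Stat. Probab. Lett.* **2012**, *82*, 1102–1110.
3. Decrouez, G.; Grabchak, M.; Paris, Q. Finite Sample Properties of the Mean Occupancy Counts and Probabilities. *arXiv* **2016**, arXiv:1601.06537.
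4. Berend, D.; Kontorovich, A.; Zagdanski, G. The Expected Missing Mass under an Entropy Constraint. *Entropy* **2017**, *19*, 315.
5. Zhang, Z. Entropy Estimation in Turing's Perspective. *Neural Comput.* **2012**, *24*, 1368–1389.
6. Harremoës, P.; Topsøe, F. Inequalities between Entropy and Index of Coincidence Derived from Information Diagrams. *IEEE Trans. Inf. Theory* **2001**, *47*, 2944–2960.
7. Berry, D.W.; Sanders, B.C. Bounds on General Entropy Measures. *arXiv* **2003**, arXiv:quant-ph/0305059.
8. Hardy, G.H.; Littlewood, J.E.; Pólya, G. *Inequalities*, 2nd ed.; Cambridge University Press: Cambridge, UK, 1952.
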